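\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}{Property}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\slp}{sl}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Log}{Log}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Mean divergences of several distributions]{On Mean Divergence Measures of Three or More Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Power means; Divergence measures; Csisz\'ar's $f$-divergence; Hellinger discrimination; Gallager's function.}
\subjclass[2020]{94A17; 26E60; 41A30}

\begin{document}

\begin{abstract}
Differences of \textit{power means} generate divergence measures among $m$ probability distributions. We ask which measures with a bounded symmetric homogeneous generator are determined by these \textit{mean divergences}, all real orders being allowed. For $m=2$ all of them are. For $m\geqslant3$ and countable alphabets, we prove that a determined generator is \textit{real analytic} at each positive vector whose largest and smallest coordinates are attained only once. The same holds for every uniform limit of linear combinations of power means, with derivative bounds independent of the number of terms and of their orders. Consequently, for each $m\geqslant3$ there are inequivalent symmetric channels, with $m$ inputs and countably many outputs, that have the same \textit{Gallager function}. For $m\geqslant4$, the only determined averages of pairwise symmetric $f$-divergences, with continuous generator bounded near zero, are the multiples of the \textit{Hellinger discrimination}.
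\end{abstract}

\maketitle

\section{Power Means of Several Variables}

For $a\in(0,\infty)^m$, $m\geqslant2$, the mean of order $t$ is
\[
M_t(a)=\Big(\frac1m\sum_{i=1}^m a_i^t\Big)^{1/t}\quad(t\neq0),\qquad M_0(a)=(a_1\cdots a_m)^{1/m}.
\]
The orders $-1,0,1,2$ give the \textit{harmonic}, \textit{geometric}, \textit{arithmetic} and \textit{square-root} means $H,G,A,S$.

Let $\mathcal H$ be the space of real functions on $(0,\infty)^m$ that are symmetric, homogeneous of degree one and bounded on $(0,1]^m$. Put $\|f\|=\sup_{(0,1]^m}|f|$. Restriction to
\[
\mathcal S=\{a:1=a_1\geqslant a_2\geqslant\dots\geqslant a_m>0\}
\]
identifies $\mathcal H$ with $\ell^\infty(\mathcal S)$, the dual of $\ell^1(\mathcal S)$. Let $V$ be the real linear span of $\{M_t:t\in\mathbb R\}$, and let $\widetilde V$ be its weak$^*$ closure. Thus $\widetilde V$ contains all uniform limits, and all bounded pointwise limits, of elements of $V$.

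We call a real vector \textit{regular} if its largest coordinate and its smallest coordinate are each attained exactly once.

\section{Mean Divergence Measures of Several Distributions}

A \textit{family} $\mathbf P=(P_1,\dots,P_m)$ consists of $m$ distributions with positive probabilities $p_{iy}$ on a common finite or countably infinite alphabet. It is \textit{fully symmetric} if every permutation of the $P_i$ is induced by a permutation of the alphabet. For $f\in\mathcal H$ put
\[
C_f(\mathbf P)=\sum_y f(p_{1y},\dots,p_{my}).
\]
This is the extension of Csisz\'ar's divergence studied by Gy\"orfi and Nemetz \cite{gyn}, here without a convexity requirement. The \textit{mean divergence measures} are the $C_f$ with $f=M_t-M_s$. Since $C_{M_1}=1$, knowing all of them amounts to knowing all the numbers $C_{M_t}(\mathbf P)$. For $t>0$ these numbers also have two familiar forms.

\medskip
\textbf{$\bullet$ Sibson's information radius} \cite{sib}, with equal weights, is $\frac{t}{t-1}\ln C_{M_t}$ for $t\ne1$.

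\medskip
\textbf{$\bullet$ Gallager's function} \cite{gal} of the channel with rows $P_1,\dots,P_m$, under the uniform input, is $E_0(\rho)=-\ln C_{M_{1/(1+\rho)}}$ for $\rho>-1$.

\medskip
For $m=2$, Taneja \cite{tan1} proved
\begin{equation}\label{chain}
M_{SA}\leqslant\tfrac13M_{SH}\leqslant\tfrac14\Delta\leqslant\tfrac12M_{SG}\leqslant h .
\end{equation}
Here $M_{SA}$ is the divergence generated by $S-A$, and similarly for the others, $\Delta=2M_{AH}$ is the triangular discrimination, and $h=M_{AG}$ is the Hellinger discrimination. He refined \eqref{chain} by further linear combinations of means and compared it with the classical divergences. Later inequalities of this kind appear in \cite{kou,tan2} for two variables and in \cite{gao} for many. Sharp bounds between two orders of Gallager's function, or of the related Arimoto entropy, are given in \cite{als,glm,sai}.

These works concern a few orders at a time. We ask how far such refinements can go when all orders are available. We say that $f\in\mathcal H$ is \textit{determined by the means} if
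\[
C_{M_t}(\mathbf P)=C_{M_t}(\mathbf Q)\ \text{ for all }t\in\mathbb R
\quad\Longrightarrow\quad C_f(\mathbf P)=C_f(\mathbf Q).
\]

\begin{property}\label{dual}
A function $f\in\mathcal H$ is determined by the means if and only if $f\in\widetilde V$. If it is not, the implication above fails for two fully symmetric families.
\end{property}

\begin{proof}
Each functional $f\mapsto C_f(\mathbf P)$ belongs to $\ell^1(\mathcal S)$, because $\sum_y\max_ip_{iy}\leqslant m$. Hence every $f\in\widetilde V$ is determined.

If $f\notin\widetilde V$, some $\nu\in\ell^1(\mathcal S)$ annihilates $V$ but not $f$. Write $\nu=\nu_+-\nu_-$ with $\nu_\pm\geqslant0$, and rescale so that $\sum_a\nu_\pm(a)M_1(a)=1$. For each $a$ with $\nu_+(a)>0$ and each permutation $\pi$, introduce a letter whose vector of probabilities is $\nu_+(a)\,\pi a/m!$. This gives a fully symmetric family $\mathbf P$ with $C_g(\mathbf P)=\sum_a\nu_+(a)g(a)$ for all $g\in\mathcal H$. Construct $\mathbf Q$ from $\nu_-$ in the same way.
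\end{proof}

The closest results we know are uniqueness theorems. R\'enyi divergences on an interval of orders where they are finite determine a pair of distributions up to equivalence \cite{glw}. The $L_p$ norms of a bounded function on a finite measure space determine the distribution of its modulus, under a M\"untz condition on the orders \cite{erd}. Both reduce to uniqueness for the Laplace transform. No such reduction is available here, since the root $1/t$ is taken before summing.

Our main result, Theorem \ref{main}, shows that uniqueness fails for $m\geqslant3$, and in a strong way: every element of $\widetilde V$ is real analytic at all regular points. This resembles the Clarkson--Erd\H os theorem \cite{cle} on non-dense M\"untz spaces, but here no order is omitted. Section 6 applies the theorem to classical divergences. Section 7 shows, by elementary arguments, that nothing of the kind happens for two distributions or for finite alphabets.

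The proof represents a combination of means by a holomorphic function of the \textit{complex order} $t$. For $m\geqslant3$ the singularities of $t\mapsto M_t(a)$ sweep out a sector, and a bound on the combination controls the holomorphic function in that sector. We establish this by rescaling, following the method of Simon \cite{sim} for Schauder estimates. The use of weak$^*$ closure to produce countable relations follows Brown, Shields and Zeller \cite{bsz}.

\section{Zeros of the Power Sum}

In Sections 3--6 we assume $m\geqslant3$. Write $a=e^x$ coordinatewise, and put
\[
Z_x(t)=\frac1m\sum_{i=1}^me^{tx_i},\qquad \osc x=\max_i x_i-\min_i x_i .
\]
Then $M_t(e^x)=Z_x(t)^{1/t}$. By a \textit{zero of $x$} we mean a zero of $Z_x$ in the upper half-plane. Such a zero $t$ is \textit{low} if $\Im t<2\pi/\osc x$. The \textit{slope} of $t$ is $\slp t=\Re t/\Im t$. Put
\[
\kappa_m=\pi^{-1}\ln(m-1).
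\]

\begin{property}\label{zeros}
There is $\kappa'\in(0,\kappa_m)$, depending only on $m$, with the following properties. In (i) and (ii) the coordinates of $x$ take at least three values.
\begin{itemize}
\item[(i)] There is at most one low zero $\tau(x)$. If it exists, it is simple, $\tau$ is smooth near $x$, and $d\tau(x):\mathbb R^m\to\mathbb C$ is onto.
\item[(ii)] A low zero has $|\slp t|<\kappa_m$. Every other zero has $|\slp t|\leqslant\kappa'$.
\item[(iii)] Every $t$ with $\Im t>0$ and $|\slp t|<\kappa_m$ is the low zero of a vector with distinct coordinates.
\end{itemize}
\end{property}

\begin{proof}
(i) Adding a constant to all coordinates does not move the zeros, so assume $\max x_i=-\min x_i$. In the strip $0<\Im t<2\pi/\osc x$,
\[
\Im Z_x'(t)=\frac1m\sum_i x_ie^{x_i\Re t}\sin(x_i\Im t)>0 .
\]
Integrating along segments shows that $Z_x$ is injective there (the Noshiro--Warschawski argument). Moreover
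\[
\partial\tau/\partial x_i=-\tau e^{\tau x_i}/(mZ_x'(\tau)).
\]
The angles $x_i\Im\tau$ take at least three values in $(-\pi,\pi)$, so these derivatives span $\mathbb C$ over $\mathbb R$.

(ii) Since $Z_{-x}(-\bar t)=\overline{Z_x(t)}$, it suffices to treat a zero of slope $\kappa>0$. Put $q=e^{-\kappa\pi}$ and $\beta_j=(\max_i x_i-x_j)\Im t\geqslant0$. Then $\sum_je^{-(\kappa+i)\beta_j}=0$, and so
\[
\sum_jJ(\beta_j)=0,\qquad J(\beta)=e^{-\kappa\beta}(\cos\beta+\kappa\sin\beta).
\]
We have $J(0)=1$ and $J'(\beta)=-(1+\kappa^2)e^{-\kappa\beta}\sin\beta$. Hence $J\geqslant-q$ on $[0,\infty)$, with equality only at $\pi$, and $J\geqslant-q^3$ on $[2\pi,\infty)$.

One $\beta_j$ is zero and the others are not all $\pi$. Therefore $1<(m-1)q$, that is, $\kappa<\kappa_m$. If the zero is not low, some $\beta_j\geqslant2\pi$, and then $1\leqslant(m-2)q+q^3$. The equation $(m-2)q+q^3=1$ has a unique positive root, which lies in $(\frac1{m-1},1)$. Define $\kappa'$ by letting $e^{-\kappa'\pi}$ be this root.

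(iii) By scaling and reflection we may take $t=\kappa+i$ with $0\leqslant\kappa<\kappa_m$. If $m=4$ and $\kappa=0$, use the coordinates $\pm\pi/4,\pm3\pi/4$. Otherwise put $q=e^{-\kappa\pi}$, $\theta=mq/(1+q)\in(1,m/2]$, and
\[
n_1=\lceil\theta\rceil-1,\qquad n_2=\lfloor\theta\rfloor+1-n_1\in\{1,2\},\qquad n_3=m-n_1-n_2 .
\]
These are positive integers, and
\begin{equation}\label{three}
n_1<(n_2+n_3)q,\qquad n_3q<n_1+n_2,\qquad n_2<n_1/q+n_3q .
\end{equation}
The first two inequalities say $n_1<\theta<n_1+n_2$. The third follows from $n_1/q+n_3q\geqslant2\sqrt{n_1n_3}\geqslant2\geqslant n_2$, where equality throughout occurs only in the excluded case.

For $0<\beta<\pi$ the point $W=-(n_2+n_3e^{-t\beta})/n_1$ lies in the upper half-plane. Let $\alpha=\arg W\in(0,\pi)$. By \eqref{three}, $\ln|W|-\kappa\alpha$ is positive as $\beta\to0$. It is negative as $\beta\to\pi$: if $n_3q\geqslant n_2$, then $\lim|W|<1$, and otherwise $\alpha\to\pi$ and $\lim|W|<1/q$. Hence $W=e^{t\alpha}$ for some $\beta$. The vector with coordinates $\alpha,0,-\beta$, repeated $n_1,n_2,n_3$ times, has $t$ as its low zero.

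By (i), the level set of $\tau$ through this vector is a manifold. Every vector whose coordinates sum to zero within each of the three groups is tangent to it. Moving along the level set in a generic such direction makes all coordinates distinct.
\end{proof}

\section{An Integral Representation}

Write
\[
\Omega(\kappa,\eta)=\{t:\Im t>\eta,\ |\slp t|<\kappa\}.
\]
Fix $\kappa\in(\kappa',\kappa_m)$ and $\eta>0$. Put $\Omega=\Omega(\kappa,\eta)$ and $d(t)=\operatorname{dist}(t,\partial\Omega)$. Let $\mathcal R_\Omega$ be the set of regular $x$ all of whose zeros lie in $\Omega$. By Property \ref{zeros}, every regular vector belongs to some $\mathcal R_\Omega$. Also, the zeros of any $x\in\mathcal R_\Omega$ lie in some $\Omega_1=\Omega(\kappa_1,\eta_1)$ with $\kappa'<\kappa_1<\kappa$ and $\eta_1>\eta$.

For $i\neq j$ define
\begin{equation}\label{kernel}
\begin{aligned}
\omega_{ij}(t,x)&=\frac{e^{t(x_i+x_j)}}{m^2Z_x(t)^2},\\
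K_{ij}(t,x)&=\partial_{x_i}\partial_{x_j}M_t(e^x)=(1-t)\,Z_x(t)^{1/t}\,\omega_{ij}(t,x).
\end{aligned}
\end{equation}
Powers of $Z_x$ are taken with the logarithm that is real on the real axis.

Suppose that $x$ is regular and its zeros lie in $\Omega(\kappa_1,\eta_1)$, where $\eta_1\geqslant0$. For large $t$ outside this set and its mirror image, $|\Re t|\geqslant c|t|$. There a single term of $Z_x$ exceeds the others by a factor $e^{c|t|}$. Together with compactness, this gives
\begin{equation}\label{decay}
|\log Z_x(t)|\leqslant C|t|,\qquad|\omega_{ij}(t,x)|\leqslant Ce^{-c|t|}
\end{equation}
outside the two sets. The same argument shows that $Z_x\ne0$ there and that \eqref{decay} holds uniformly for all complex vectors near $x$. In particular $\mathcal R_\Omega$ is open.

We next fix two exponents. By Property \ref{zeros}(iii), choose $x^0$ with low zero $i$ and with $x^0_1>x^0_2>\dots>x^0_m$. For $\Re\zeta>0$ put
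\[
I_\pm(\zeta)=\int_0^\infty r^{\zeta-1}\omega_{12}(\pm r,x^0)\,dr .
\]
The function $I_++I_-$ is positive for real $\zeta$. The derivative of $\omega_{12}(r,x^0)$ at $r=0$ is
\[
m^{-2}\Big(x^0_1+x^0_2-\frac2m\sum_i x^0_i\Big)>0,
\]
so $I_+-I_-\not\equiv0$ by uniqueness of the Mellin transform. Both functions are holomorphic and thus have countably many zeros. Choose a non-integer $b>0$ such that
\begin{equation}\label{line}
I_+(\zeta)\pm I_-(\zeta)\neq0\qquad\text{whenever }\Re\zeta=b+2 .
\end{equation}
Put $N=3+1/\eta$.

Let $X$ be the space of holomorphic functions $\phi$ on $\Omega$ with
\[
\|\phi\|_X=\sup_{t\in\Omega}|\phi(t)|\,|t|^{-b}\big(d(t)/|t|\big)^N<\infty .
\]
For $\phi\in X$ and $x\in\mathcal R_\Omega$ define
\begin{equation}\label{G}
G_{ij}\phi(x)=\frac1\pi\Im\int_{\partial\Omega_1}\phi(t)K_{ij}(t,x)\,dt ,
\end{equation}
where $\Omega_1$ is as above and its boundary runs from right to left. On this contour $|\phi(t)|\leqslant C\|\phi\|_X|t|^b$. By \eqref{decay} the integral converges, and by Cauchy's theorem it is independent of $\Omega_1$.

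We call $(f,\phi)\in\mathcal H\times X$ a \textit{pair} if $F(x)=f(e^x)$ is of class $C^2$ on $\mathcal R_\Omega$ and
\[
\partial_i\partial_jF=G_{ij}\phi\quad\text{on }\mathcal R_\Omega,\qquad i\neq j .
\]
The pairs form a real vector space.

\begin{property}\label{pairs}
\begin{itemize}
\item[(i)] For each real $s$, the functions $f=M_s$ and $\phi(t)=1/(t-s)$ form a pair.
\item[(ii)] If $(f,\phi)$ is a pair and $x\in\mathcal R_\Omega$, then $f$ extends holomorphically to a complex neighbourhood of $e^x$, where $|f|\leqslant C(\|f\|+\|\phi\|_X)$. The neighbourhood and $C$ do not depend on the pair.
\item[(iii)] Suppose that a net of pairs is bounded in $\mathcal H\times X$, that its first components converge pointwise, and that its second components converge locally uniformly. Then the limits form a pair.
\end{itemize}
\end{property}

\begin{proof}
For (i), apply Cauchy's formula to $K_{ij}(\cdot,x)$ in the region between $\Omega_1$ and its mirror image. The integral over the lower boundary is minus the conjugate of the integral over the upper one.

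By \eqref{decay}, $G_{ij}\phi$ extends holomorphically to a fixed neighbourhood of $x$, with bound $C\|\phi\|_X$. In the variables $a$, Euler's identity for homogeneous functions gives
\[
\partial_{a_i}\partial_{a_j}f=\frac{G_{ij}\phi}{a_ia_j}\quad(i\ne j),\qquad
\partial_{a_i}^2f=-\frac1{a_i^2}\sum_{j\neq i}G_{ij}\phi .
\]
So the whole Hessian extends. Integrating twice, and bounding the affine part by the values of $f$ at nearby real points, proves (ii).

In (iii), \eqref{decay} shows that the Hessians converge locally uniformly. Together with pointwise convergence, this gives local convergence in $C^2$.
\end{proof}

\section{Analyticity of the Measures Determined by the Means}

\begin{theorem}\label{main}
Let $m\geqslant3$, and let $f\in\mathcal H$ be determined by the means, that is, $f\in\widetilde V$.
\begin{itemize}
\item[(i)] The function $f$ is real analytic at every regular point of $(0,\infty)^m$.
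\item[(ii)] For each compact set $E$ of regular points there is $C=C(m,E)$ such that, for every multi-index $\alpha$,
\[
\max_E|\partial^\alpha f|\leqslant C^{|\alpha|+1}\,\alpha!\,\|f\| .
\]
\item[(iii)] At a regular point with $a_ia_j=a_ka_l$, where $i\neq j$ and $k\neq l$, we have $\partial_{a_i}\partial_{a_j}f=\partial_{a_k}\partial_{a_l}f$.
\end{itemize}
\end{theorem}

The set of regular points cannot be enlarged. Indeed, $\max a_i$ and $\min a_i$ are uniform limits of power means, and at a point that is not regular one of them is not differentiable.

We derive the theorem from three propositions. In the first two, $(f_n,\phi_n)$ is a sequence of pairs and $t_n\in\Omega$. We write $\lambda_n=|t_n|$ and $\delta_n=d(t_n)/\lambda_n\leqslant1$, and we assume
\begin{equation}\label{seq}
\|f_n\|\to0,\qquad\|\phi_n\|_X=1,\qquad|\phi_n(t_n)|\geqslant\tfrac12\lambda_n^b\delta_n^{-N}.
\end{equation}
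Put $F_n(x)=f_n(e^x)$ and $g_n=\partial_1\partial_2F_n=G_{12}\phi_n$. We pass to subsequences freely, and constants do not depend on $n$. Both proofs use the following observation.

\medskip
\noindent$(*)$ \textit{Let $U$ be a ball, and let the sets $y_n+\ell_nU\subset\mathcal R_\Omega$ be uniformly bounded. Suppose that $\inf_n\Lambda_n\ell_n^2>0$ and that $g_n(y_n+\ell_n\xi)/\Lambda_n$ converges boundedly on $U$ to a continuous function. Then this function is zero.}

\medskip
\noindent To see this, note that the expression equals $\partial_{\xi_1}\partial_{\xi_2}$ applied to $F_n(y_n+\ell_n\xi)/(\Lambda_n\ell_n^2)$. The latter tends to zero uniformly, so its derivatives tend to zero as distributions.

\begin{proposition}\label{edge}
Under \eqref{seq}, $\delta_n$ does not tend to zero.
\end{proposition}

\begin{proof}
Suppose that $\delta_n\to0$. We may assume that $\tau_n=t_n/\lambda_n\to\tau_*$ and $1/\lambda_n\to\varepsilon\in[0,1/\eta]$. Then $1/t_n\to\gamma=\varepsilon/\tau_*$, and $\gamma$ is either zero or non-real.

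\textit{Step 1: test vectors.} Since $|\slp\tau_*|\leqslant\kappa$, Property \ref{zeros} gives a vector $x^*$ with distinct coordinates and low zero $\tau_*$. It also gives $x^{(n)}\to x^*$ with low zeros $\tau_n$. For $\xi$ in a small ball $U$ about the origin, the vector $y=x^{(n)}+\delta_n\xi$ has low zero
\[
\tau=\tau_n+\delta_nz_n(\xi),\qquad|z_n(\xi)|\leqslant\tfrac14,\qquad z_n(\xi)\to L\xi ,
\]
where $L=d\tau(x^*)$ is onto.

Choose $\kappa_1\in(\kappa',\kappa)$ and $\eta_1\in(\Im\tau_*,2\pi/\osc x^*)$, and put $\Omega_1=\Omega(\kappa_1,\eta_1)$. For large $n$, all other zeros of $y$ lie in $\Omega_1$, while $\tau$ stays away from $\overline{\Omega}_1$. Since $\eta/\lambda_n<\Im\tau_n\to\Im\tau_*<\eta_1$, we have $\lambda_n\overline\Omega_1\subset\Omega$, and $d(t)\geqslant c|t|$ on this set. Also $\lambda_n\tau=t_n+d(t_n)z_n\in\Omega$. Hence $y/\lambda_n\in\mathcal R_\Omega$.

\textit{Step 2: the contour.} Let $B$ and $B'$ be the open neighbourhoods of the ray $i[0,\infty)$ of radii $1/2$ and $3/4$. On $\Omega$, $d$ is the minimum of three affine functions, each increasing in the vertical direction. Therefore
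\begin{equation}\label{dist}
d\big(t_n+d(t_n)w\big)\geqslant c\,d(t_n)(1+|w|),\qquad w\in B'.
\end{equation}
Substitute $t=\lambda_ns$ in \eqref{G}, and deform the contour to the boundary $\Gamma_n$ of $\Omega_1\cup(\tau_n+\delta_nB)$. The region below $\Gamma_n$ in the upper half-plane is simply connected and free of zeros. We obtain
\begin{equation}\label{scaled}
g_n(y/\lambda_n)=\frac{\lambda_n^2}\pi\Im\int_{\Gamma_n}\phi_n(\lambda_ns)\,(\lambda_n^{-1}-s)\,Z_y(s)^{1/(\lambda_ns)}\,\omega_{12}(s,y)\,ds .
\end{equation}
Write $Z_y(s)=i(s-\tau)Y(s,y)$. The function $Y$ has no zeros for $s$ in the closed upper half-plane outside $\Omega_1$. On $\Gamma_n$ we therefore have
\[
\log Z_y(s)=\Log\big(i(s-\tau)\big)+\log Y(s,y),
\]
where $\Log$ is the principal branch and $\log Y$ is jointly continuous in $(s,y)$. Thus the estimates \eqref{decay} hold uniformly on $\Gamma_n\cap\partial\Omega_1$. This part of the contour contributes $O(\lambda_n^{b+2})$ to \eqref{scaled}.

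\textit{Step 3: the limit.} Put
\[
\Phi_n(w)=\lambda_n^{-b}\delta_n^N\,\phi_n\big(t_n+d(t_n)w\big).
\]
By \eqref{seq} and \eqref{dist}, $|\Phi_n(0)|\geqslant1/2$ and
\[
|\Phi_n(w)|\leqslant C(1+\delta_n|w|)^{b+N}(1+|w|)^{-N},\qquad w\in B'.
\]
So we may assume that $\Phi_n\to\Phi$ locally uniformly on $B'$, with $\Phi(0)\neq0$ and $|\Phi(w)|\leqslant C(1+|w|)^{-N}$. By Cauchy's estimates, each derivative of $\Phi$ is $O((1+|w|)^{-N})$ on $\overline B$.

On the rest of $\Gamma_n$ we have $s=\tau_n+\delta_nw$ with $w\in\partial B$. There $s$ is bounded and bounded away from zero, and the range of $w$ exhausts $\partial B$ as $n\to\infty$. The singular factor of the integrand is
\[
\big(i(s-\tau)\big)^{1/(\lambda_ns)-2}=\delta_n^{1/t_n-2}\big(i(w-z_n)\big)^{1/t_n-2}\,e^{R_n},
\]
where
\[
R_n=\lambda_n^{-1}(s^{-1}-\tau_n^{-1})\Log\big(i(s-\tau)\big).
\]
Since $|s-\tau_n|\leqslant2|s-\tau|$, the quantity $R_n$ is bounded and tends to zero for fixed $w$. Apart from $\phi_n$, the remaining factor is
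\[
m^{-2}(\lambda_n^{-1}-s)\,e^{s(y_1+y_2)}\,Y(s,y)^{1/(\lambda_ns)-2}.
\]
It is bounded. For fixed $w$ it tends to a constant independent of $w$ and $\xi$, and this constant is nonzero because $\tau_*\neq\varepsilon$.

Put $\Lambda_n=\lambda_n^{b+2}\delta_n^{\Re(1/t_n)-1-N}$, and assume that the phases $\delta_n^{\,i\Im(1/t_n)}$ converge. The contribution found in Step 2 is $o(\Lambda_n)$. The normalized integrand is dominated by $C(1+|w|)^{1/\eta-2-N}$. Hence, boundedly on $U$,
\[
\frac{g_n(y/\lambda_n)}{\Lambda_n}\to\Im\big(c_0\Psi(L\xi)\big),\qquad
\Psi(z)=\int_{\partial B}\Phi(w)\big(i(w-z)\big)^{\gamma-2}dw ,
\]
with $c_0\neq0$. For $\ell_n=\delta_n/\lambda_n$ we have $\Lambda_n\ell_n^2\geqslant\eta^b$. By $(*)$ the limit vanishes. Since $L$ is onto and $\Psi$ is holomorphic in $B$, the function $\Psi$ is constant.

\textit{Step 4: inversion.} Differentiating $\Psi$ and integrating by parts, we get
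\[
\int_{\partial B}\Phi'(w)\big(i(w-z)\big)^{\gamma-2}dw=0,\qquad z\in B .
\]
If $\gamma=0$, Cauchy's formula gives $\Phi''=0$.

Otherwise let $j\geqslant2$ be the least integer such that $\mu=\gamma+j-2$ has positive real part. Then $\Re\mu\leqslant1+1/\eta$. Integrate by parts $j-1$ more times, take $z=iv$, and collapse the contour onto the cut. The jump factor is nonzero because $\mu$ is not real. With $\Theta(v)=\Phi^{(j)}(iv)$ we obtain
\[
\int_0^\infty\Theta(v+r)\,r^{\mu-1}dr=0,\qquad v\geqslant0 .
\]
Let $p$ be the least integer exceeding $\Re\mu$, so that $p<N$. Replace $v$ by $v+u$, multiply by $u^{p-\mu-1}$ and integrate over $u>0$. The double integral converges absolutely, and the beta integral gives
\[
\int_0^\infty\Theta(v+r)\,r^{p-1}dr=0 .
\]
Differentiating $p$ times in $v$ yields $\Theta=0$.

In both cases $\Phi$ is a polynomial. It tends to zero along the imaginary axis, so $\Phi=0$. This contradicts $\Phi(0)\neq0$.
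\end{proof}

\begin{proposition}\label{vertex}
Under \eqref{seq}, we cannot have both $\inf_n\delta_n>0$ and $\lambda_n\to\infty$.
\end{proposition}

\begin{proof}
Suppose that both hold. The functions $\lambda_n^{-b}\phi_n(\lambda_ns)$ are locally bounded in the sector $\Omega(\kappa,0)$, and the points $t_n/\lambda_n$ stay in a compact subset of it. So we may assume that these functions converge locally uniformly to some $\Phi\not\equiv0$. On each narrower sector, $|\Phi(s)|\leqslant C|s|^b$.

Fix $\kappa_1\in(\kappa',\kappa)$. Let $\mathcal O$ be the open set of regular vectors whose zeros lie in $\Omega(\kappa_1,0)$. It contains $\pm e^{-\rho}x^0$ for every real $\rho$. For $x$ in a small ball in $\mathcal O$ and large $n$, compute $g_n(x/\lambda_n)$ on the contour $\partial\Omega(\kappa_1,2\eta)$ and substitute $t=\lambda_ns$. By \eqref{decay}, $Z_x(s)^{1/(\lambda_ns)}\to1$ uniformly. Apply dominated convergence, and then $(*)$ with $\ell_n=1/\lambda_n$ and $\Lambda_n=\lambda_n^{b+2}$. This gives
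\begin{equation}\label{cone}
\Im\int_{\partial\Omega(\kappa_1,0)}\Phi(s)\,s\,\omega_{12}(s,x)\,ds=0,\qquad x\in\mathcal O .
\end{equation}

Put $\vartheta=\arctan\kappa_1$ and $\beta(\xi)=e^{-b\xi}\Phi(ie^\xi)$. The function $\beta$ is bounded and holomorphic in a strip wider than $|\Im\xi|\leqslant\vartheta$. So is $\beta^*(\xi)=\overline{\beta(\bar\xi)}$. Define
\[
q_\pm(\xi)=e^{(b+2)\xi}\omega_{12}(\pm ie^\xi,x^0),\qquad
T_\pm\beta(\rho)=\Big(\int_{\mathbb R-i\vartheta}-\int_{\mathbb R+i\vartheta}\Big)\beta(\rho+\xi)q_\pm(\xi)\,d\xi .
\]
For $x=\pm e^{-\rho}x^0$, equation \eqref{cone} says that $T_\pm\beta(\rho)$ is real. Since $\overline{q_\pm(\xi)}=q_\mp(\bar\xi)$, we have $\overline{T_\pm\beta}=-T_\mp\beta^*$. Consequently
\begin{equation}\label{conv}
(T_++T_-)(\beta+\beta^*)=0,\qquad(T_+-T_-)(\beta-\beta^*)=0 .
\end{equation}

To compute the action of $T_\pm$ on $e^{iv\rho}$, put $\zeta=b+2+iv$ and move the two lines to $\Im\xi=\mp\pi/2$. The multiplier of $T_\pm$ is then seen to be
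\[
e^{-i\pi\zeta/2}I_\pm(\zeta)-e^{i\pi\zeta/2}I_\mp(\zeta).
\]
So the two operators in \eqref{conv} have the multipliers
\[
-2i\sin(\pi\zeta/2)\,(I_++I_-)(\zeta),\qquad2\cos(\pi\zeta/2)\,(I_+-I_-)(\zeta).
\]
Neither vanishes for real $v$, by \eqref{line} and because $b$ is not an integer.

Let $T$ be either operator, let $\beta_0$ be the corresponding function $\beta\pm\beta^*$, and put $\chi(\rho)=e^{-\rho^2}$. Then $T\chi\in L^1(\mathbb R)$, and its Fourier transform is the multiplier of $T$ times $\widehat\chi$. A shift of contour gives
\[
(T\chi)*\beta_0=\chi*(T\beta_0)=0 .
\]
By Wiener's theorem \cite[Chapter 9]{rud}, a bounded function annihilated by convolution with an $L^1$ function whose Fourier transform has no zeros vanishes almost everywhere. Thus $\beta+\beta^*=\beta-\beta^*=0$. This contradicts $\Phi\not\equiv0$.
\end{proof}

\begin{proposition}\label{apriori}
There is an integer $n$ such that $\|\phi\|_X\leqslant n\|f\|$ for every pair $(f,\phi)$ in which $\phi$ vanishes to order at least $n$ at the point $2i\eta$.
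\end{proposition}

\begin{proof}
Otherwise there are pairs with $\|\phi_n\|_X=1$ and $\|f_n\|<1/n$, in which $\phi_n$ vanishes to order at least $n$ at $2i\eta$. By Montel's theorem and the identity theorem, $\phi_n\to0$ locally uniformly in $\Omega$. Choose $t_n$ as in \eqref{seq}. These points must leave every compact subset of $\Omega$. Along a subsequence, therefore, either $\delta_n\to0$, or $\inf\delta_n>0$ and $\lambda_n\to\infty$. Propositions \ref{edge} and \ref{vertex} exclude both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $W$ be the space of first components of the pairs described in Proposition \ref{apriori}. By that proposition, Montel's theorem and Property \ref{pairs}(iii), the closed unit ball of $W$ is closed under pointwise limits of nets. On bounded subsets of $\ell^\infty(\mathcal S)$, pointwise and weak$^*$ convergence coincide. The Krein--\v Smulian theorem \cite[Section V.12]{con} says that a subspace of a dual Banach space is weak$^*$ closed if its closed unit ball is. Hence $W$ is weak$^*$ closed.

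By Property \ref{pairs}(i), each combination $\sum c_kM_{s_k}$ is paired with $\sum c_k/(t-s_k)$. Vanishing to order $n$ at one point imposes finitely many linear conditions on the coefficients. Therefore $V\subset W\oplus V_0$ for a finite-dimensional subspace $V_0\subset V$. This direct sum is weak$^*$ closed, so it contains $\widetilde V$, and its two projections are bounded. It follows that every $f\in\widetilde V$ belongs to a pair $(f,\phi)$ with
\[
\|\phi\|_X\leqslant C(m,\Omega)\|f\| .
\]

Every regular vector lies in some $\mathcal R_\Omega$. So Property \ref{pairs}(ii), Cauchy's estimates and compactness give (i) and (ii). Finally, if $x_i+x_j=x_k+x_l$, then $K_{ij}(\cdot,x)=K_{kl}(\cdot,x)$ by \eqref{kernel}. Hence $G_{ij}\phi(x)=G_{kl}\phi(x)$, which is (iii).
\end{proof}

\section{Comparison with Classical Divergence Measures}

Let $\psi$ be continuous on $(0,\infty)$ and bounded on $(0,1]$, with $\psi(1)=0$ and $\psi(u)=u\psi(1/u)$. It generates the symmetric divergence
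\[
D_\psi(P\|Q)=\sum_yq_y\psi(p_y/q_y).
\]
All measures in \eqref{chain}, the Jensen--Shannon divergence and the total variation are of this form. The function
\[
f_\psi(a)=\sum_{i<j}a_j\psi(a_i/a_j)
\]
belongs to $\mathcal H$ and generates the sum of the pairwise divergences. For a fully symmetric family, $C_{f_\psi}(\mathbf P)=\binom m2D_\psi(P_1\|P_2)$.

\begin{theorem}\label{hell}
Let $\psi$ be as above.
\begin{itemize}
\item[(i)] If $m\geqslant4$, then $f_\psi$ is determined by the means if and only if $\psi(u)=c(\sqrt u-1)^2$ for some constant $c$.
\item[(ii)] If $m=3$ and $f_\psi$ is determined by the means, then $\psi$ is real analytic on $(1,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
The identity
\[
\sum_{i<j}(\sqrt{a_i}-\sqrt{a_j})^2=m^2\big(M_1(a)-M_{1/2}(a)\big)
\]
proves sufficiency in (i). Now suppose that $f_\psi$ is determined. In the sense of distributions,
\begin{equation}\label{mixed}
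\partial_{a_i}\partial_{a_j}f_\psi=-a_ia_j^{-2}\,\psi''(a_i/a_j),\qquad i\neq j .
\end{equation}
Apply Theorem \ref{main}(i) on the set $a_1>a_2>\dots>a_m$. By \eqref{mixed}, $\psi''$ is analytic on $(1,\infty)$, which proves (ii).

Let $m\geqslant4$. Every value of $(a_2,a_3)$ occurs at a regular point, since we may take $a_1$ large and $a_m$ small. So $\psi$ is analytic on all of $(0,\infty)$. For $u>1$ the point $(u,1,\dots,1,1/u)$ is regular and satisfies $a_1a_m=a_2a_3$. Theorem \ref{main}(iii) and \eqref{mixed} give
\[
u^3\psi''(u^2)=\psi''(1).
\]
Hence $\psi''(u)=\psi''(1)u^{-3/2}$ for all $u>0$. Integrating twice, and using the symmetry of $\psi$ and $\psi(1)=0$, we get $\psi(u)=2\psi''(1)(\sqrt u-1)^2$.
\end{proof}

Thus, for $m\geqslant4$, the five measures in \eqref{chain} are comparable, but only the last has a pairwise average that can be recovered from the mean divergences of the family.

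\begin{theorem}\label{channels}
\begin{itemize}
\item[(i)] For every $m\geqslant3$ there are two fully symmetric channels, with $m$ inputs and countably many outputs, that have the same Gallager function for all $\rho>-1$ but cannot each be obtained from the other by processing the output.
\item[(ii)] Let $m\geqslant3$ and $1\leqslant r\leqslant m-1$. The least error probability of guessing one of $m$ equally likely hypotheses by a list of size $r$ is determined by the means if and only if $r=1$ or $r=m-1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $\psi(u)=(u-2)_++(1-2u)_+$, which is convex and not analytic at $2$. Theorem \ref{hell} and Property \ref{dual} give fully symmetric families with equal $C_{M_t}$ for all $t$ and with $D_\psi(P_1\|P_2)\neq D_\psi(Q_1\|Q_2)$. By the data processing inequality, they are not equivalent.

(ii) The optimal success probability is $C_f/m$, where $f(a)$ is the sum of the $r$ largest coordinates. For $r=1$ and $r=m-1$ this function is $\max a_i$ and $mM_1-\min a_i$ respectively, and both lie in $\widetilde V$. For $2\leqslant r\leqslant m-2$ there is a regular point at which exactly the $r$th and $(r+1)$st largest coordinates coincide. The function $f$ is not differentiable there, so Theorem \ref{main} applies.
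\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] By symmetry and convexity, the uniform input is optimal for the channels in Theorem \ref{channels}(i) at every $\rho\geqslant0$. So they have the same capacity, random coding exponent and sphere-packing exponent.
\item[(ii)] Let $f\notin\widetilde V$, with $\mathbf P,\mathbf Q$ as in Property \ref{dual}. Any inequalities $L_1\leqslant f\leqslant L_2$ with $L_1,L_2\in V$ satisfy
\[
C_{L_2}(\mathbf P)-C_{L_1}(\mathbf P)\geqslant|C_f(\mathbf P)-C_f(\mathbf Q)|>0 .
\]
No refinement by further means can close this gap.
\item[(iii)] The families are obtained by duality and are not explicit. For $m=3$, Theorem \ref{hell} gives only a necessary condition. We do not decide, for instance, the case of the triangular discrimination there.
\end{itemize}
\end{remark}

\section{Two Distributions and Finite Alphabets}

We finish with two elementary facts. They show that the failure of uniqueness needs both $m\geqslant3$ and an infinite alphabet. For $m=2$ the sector of Section 3 collapses, since $\kappa_2=0$.

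\begin{proposition}
Let $m=2$. Every $f\in\mathcal H$ is determined by the means. Moreover, let $\psi$ be as in Section 6, and suppose that $\psi(u)/(1-u)^2$ extends to a positive continuous function on $[0,1]$. Then for each $\varepsilon>0$ there is a finite combination $L=\sum c_k(M_{t_k}-M_1)$ with
\[
(1-\varepsilon)D_\psi\leqslant C_L\leqslant(1+\varepsilon)D_\psi .
\]
\end{proposition}

\begin{proof}
The functions $\varrho_t(u)=(M_t(1,u)-M_1(1,u))/(1-u)^2$ extend continuously to $[0,1]$. We show that their span is dense in $C[0,1]$. Let a finite signed measure $\nu$ annihilate all of them.

Put $u=e^{-2v}$ and $\Lambda(y)=y^{-1}\ln\cosh y$, so that $M_t(1,u)=\exp(-v+v\Lambda(tv))$. We have
\[
1-\Lambda(y)\geqslant\frac{c}{1+|y|},\qquad|\Lambda^{(j)}(y)|\leqslant\frac{C_j}{(1+|y|)^{j+1}}\quad(j\geqslant1).
\]
With $w=v/(1+|t|v)$, it follows for $n\geqslant1$ that
\[
|\partial_t^nM_t(1,u)|\leqslant C_nw^2(1+w)^{2n}e^{-cw}\leqslant C_n'\min(1,v^2).
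\]
Also $\varrho_t(1)=(t-1)/8$, and $\varrho_t(0)$ is smooth in $t$ with all derivatives vanishing at $t=0$. So we may differentiate $\int\varrho_t\,d\nu=0$ any number of times at $t=0$.

For $n\geqslant1$, the $n$th derivative of $M_t(1,u)$ at $t=0$ is $e^{-v}$ times an even polynomial in $v$. This polynomial has degree exactly $2n$ and no constant term. Hence the measure $v^2e^{-v}(1-e^{-2v})^{-2}d\nu$ on $0\leqslant v<\infty$ has all even moments zero. Its cosine transform is analytic in a strip, so the measure vanishes. Thus $\nu$ is carried by $u=0$, and $\varrho_0(0)=-1/2$ gives $\nu=0$.

Approximating $\psi(u)/(1-u)^2$ uniformly gives the inequalities. If $\nu\in\ell^1(\mathcal S)$ annihilates $V$, then $(1-u)^2\nu$ annihilates every $\varrho_t$. So $\nu$ is carried by $u=1$, and it vanishes because it annihilates $M_1$. Hence $\widetilde V=\mathcal H$.
\end{proof}

\begin{proposition}
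Let $m\geqslant2$. If two families on finite alphabets have the same $C_{M_t}$ for all $t$, then they have the same $C_f$ for all $f\in\mathcal H$.
\end{proposition}

\begin{proof}
It suffices to show that the functions $t\mapsto M_t(a)$, $a\in\mathcal S$, are linearly independent. Take a relation $\sum_jc_jZ_j(t)^{1/t}=0$ with the fewest terms, where the $Z_j$ are the corresponding power sums.

Let $\tau$ be a complex zero of one of the $Z_j$, and let $n_j\geqslant0$ be its multiplicity for $Z_j$. Continue the relation analytically to a neighbourhood of $\tau$, and then $r$ times around $\tau$. This multiplies the $j$th term by $e^{2\pi irn_j/t}$. By Vandermonde's determinant at generic $t$, the terms with a given value of $n_j$ sum to zero separately. Minimality forces all the $n_j$ to be equal.

So the $Z_j$ have the same zeros with the same multiplicities. They are of exponential type and equal $1$ at the origin, so Hadamard's theorem gives $Z_j(t)=e^{b_jt}Z_1(t)$. The corresponding vectors are then proportional up to a permutation, and hence equal in $\mathcal S$. The relation therefore has a single term, which is impossible.
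\end{proof}

\end{document}
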